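# How Large Must a Minibatch Be? A Computational Barrier for Neural Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural spectral clustering replaces the eigen-decomposition of a graph Laplacian by a network trained on random minibatches. One hopes that when a small network can represent the spectral map, a small part of the data suffices to learn it. In this paper we show that this hope is justified statistically, but fails in two standard models of efficient computation. We construct datasets of $n$ points in dimension $d=n^{\delta}$ whose nearest neighbor graph consists of two disjoint expanders, and whose spectral map is computed exactly by a single neuron. A minibatch of $n^{1/2+\delta}$ points essentially determines the clusters. Yet from a minibatch of $n/R$ points, no statistic of degree $R^{c}$ can even detect that the neuron exists. In the low-degree model, uniform sampling therefore saves at most a polylogarithmic factor over reading the entire dataset. In addition, we determine how many points a loss function must couple for statistical query training to succeed. If the eigengap is $1-\rho$, the threshold is of order $\log d/\log(1/\rho)$, and it is attained by minibatches made of random walks.

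## 1 Introduction

Spectral clustering embeds data using the bottom eigenvectors of a graph Laplacian. It can find clusters of complicated shape, but it processes the whole graph and gives no rule for embedding new points.

SpectralNet (Shaham et al., 2018) addresses both difficulties by learning the embedding as a neural network from uniformly sampled minibatches. Its authors raise two questions of size. The first concerns the network. They prove that its size must grow with the number $n$ of points in the worst case, and note that structured data may need far less. The second concerns the minibatch. They observe that it has to be large enough to reflect the structure of the data, and choose its size empirically. The scalability of the approach rests on a link between the two: *if a small network represents the spectral map, can it be found from a small sample of the graph?*

In this work we study this question in the most favorable case. There are two clusters of equal size and no edge joins them. The eigengap is close to 1, and the spectral map is a single neuron with inverse-polynomial margin. The perceptron learns such clusters from a few labels, and ordinary spectral clustering recovers them exactly.

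With unlimited computation the answer is positive. About $\sqrt{nd}$ points suffice, not many more than are needed to see any edges. Our main result is that low-degree algorithms need $n/\mathrm{polylog}(n)$ points. Our second result concerns training for many steps. No statistical query algorithm based on a pairwise loss is efficient, whatever the architecture, and the same is true of every loss that couples $o(\log d/\log(1/\rho))$ points. This is tight, since random walks of length $O(\log d/\log(1/\rho))$ yield a polynomial-time algorithm whose sample size does not depend on $n$.

## 2 Related work

Existing theory for neural spectral embeddings mostly concerns representation and global minimizers. Shaham et al. (2018) bound the network size from below using VC dimension. Li et al. (2023) give upper bounds for manifold data and analyze the loss landscape in the space of outputs. HaoChen et al. (2021) and Wei et al. (2021) show that under expansion assumptions, minimizers of pairwise losses recover the classes. Our results concern the cost of finding such minimizers.

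The closest computational question arises in co-training (Blum & Mitchell, 1998; Balcan et al., 2004), where the learner receives independent pairs of points that share a label. Blum & Balcan (2007) ask when linear separators can be learned efficiently from such pairs, and Blum & Mansour (2017) give an algorithm under a weak dependence condition. Hardness for pairs would not answer our question. A minibatch of nearly linear size contains connected pieces of unbounded size, and all of its pieces come from one fixed dataset. Our main technical task is to make all of them uninformative at once.

Sublinear-time clustering oracles (Gluch et al., 2021; Kapralov et al., 2026) explore a graph without features by random walks, in time about $\sqrt n$. Random walks are also used to form minibatches for graph networks (Zeng et al., 2020). Our results give a reason to prefer such sampling.

Finally, our construction borrows several ideas. Representing a parity by a polynomial threshold function, except on a small tail, is the approach of Daniely (2016). Correcting moments on that tail follows the lower bound of Diakonikolas & Kane (2022) for Massart noise. In both works the labels are noisy, whereas our clusters are exactly separable. We hide a key as in planted constraint satisfaction (Feldman et al., 2015) and the pattern matrix method (Sherstov, 2011). We realize a graph by nearly orthogonal vectors, in the spirit of Frankl & Maehara (1988). Lemma A.2 solves a realizability problem for point processes (see Kuna et al., 2007) by a variant of the thinning of Matérn (1960).

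## 3 Learning the spectral map from minibatches

In this section we describe the datasets and the two models of computation. Let $\mathcal X=\{x_v\}_{v\in V}$ be a set of $n$ points in the unit ball of $\mathbb R^d$. We consider datasets whose $\Delta$-nearest-neighbor relation is symmetric, so that it defines a $\Delta$-regular graph $G$. Let $P$ be its adjacency matrix divided by $\Delta$. For functions on $V$ we write $\langle f,f'\rangle=\frac1n\sum_v f_vf'_v$. All logarithms are natural.

### 3.1 Ideal datasets

**Definition 3.1 ($(\rho,\gamma)$-ideal dataset).** $\mathcal X$ is $(\rho,\gamma)$-ideal if there is a labeling $u\in\{\pm1\}^V$ with $\sum_v u_v=0$ such that:

- $Pu=u$, and $\|Pf\|\le\rho\|f\|$ for every $f$ orthogonal to $1$ and $u$.
- For some unit vector $w$, we have $u_v\,w^Tx_v\ge\gamma$ for all $v$.

The Laplacian $I-P$ then has two zero eigenvalues, and all others are at least $1-\rho$. The nontrivial coordinate $u$ of the spectral map is obtained by clipping $w^Tx/\gamma$ to $[-1,1]$. The accuracy of a cluster assignment $H:\mathbb R^d\to\{\pm1\}$ is $\mathrm{ACC}(H)=\frac12+\frac12|\langle H,u\rangle|$.

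**Gaussian affinities.** In the datasets we construct, all edge lengths agree up to a factor $1+O(1/\Delta)$. The same then holds for Gaussian edge weights whose scale is the median neighbor distance. Such weights preserve the kernel of the Laplacian and, after rescaling, change its other eigenvalues by at most this factor. We therefore work with unweighted edges.

### 3.2 Models of computation

**Minibatches and degree.** A *minibatch of size $m$* contains each point independently with probability $m/n$. The learner receives these points in random order, together with the subgraph of $G$ that they induce. One may also think of it as the union of all the batches seen during a run.

A statistic of the minibatch has *degree at most $J$* if, for each value of the induced graph, it is a sum of functions that each depend on at most $J$ points. This includes all polynomials of degree $J$ in the coordinates, with coefficients that depend arbitrarily on the graph. Degree $O(\log n)$ is a standard proxy for polynomial time (Hopkins, 2018; Kunisky et al., 2019). The proxy is a heuristic with known exceptions (Holmgren & Wein, 2021). Our theorems concern the degree itself and do not assume it.

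**Local queries.** A *$t$-point query* consists of a rooted forest with at most $t$ nodes, and a function $\psi$ with values in $[-1,1]$ that takes one point of $\mathbb R^d$ per node. The roots are mapped to independent uniform vertices of $G$, and each child to a uniform neighbor of the image of its parent. An answer with *tolerance* $\eta$ is any number within $\eta$ of the expectation of $\psi$. This adapts the statistical queries of Kearns (1998) to a graph.

For a fixed affinity, the gradient of the SpectralNet loss is an average over edges. The Gram matrix used by its orthogonalization layer is an average over points. The gradient of a Siamese loss is an average over edges and random pairs. With bounded or clipped summands, all of these are 2-point queries, whatever the architecture.

## 4 Theoretical analysis

Our main result shows that reducing the sample by a factor $R$ requires degree polynomial in $R$.

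**Theorem 4.1.** *Fix $\delta\in(0,1)$ and $\rho\in(0,\frac12]$. There are constants $\Delta$ and $c>0$, and an infinite sequence of sizes $n$, with the following property. Let $d=\lfloor n^\delta\rfloor$ and $\log n\le R\le n^{1/3}$. Then there are two distributions over datasets of $n$ points in $\mathbb R^d$, called planted and null, such that:*

1. *With probability $1-o(1)$, a planted dataset is $(\rho,1/d)$-ideal.*
2. *With probability $1-o(1)$, a null dataset has the same neighbor graph, but no halfspace has accuracy above $\frac12+o(1)$ on it.*
3. *Draw a minibatch of size $n/R$. Conditionally on an event of probability $1-o(1)$, which depends only on the set of sampled vertices, every statistic $f$ of degree at most $R^c$ satisfies*
$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\operatorname{Var}_{\rm null}f}.$$

All proofs appear in Appendix A. We outline the argument here.

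The graph consists of two copies of an expander. Each point carries an encoding of a hidden string under a secret key, and its cluster is essentially a parity of that string. Parities are invisible at low degree. To make the clusters exactly separable, however, we must keep a rare set of "tail" strings out of the negative cluster. This leaks information, since neighboring points then tend to be in the tail together. We remove the leak by making tail strings repel each other in the positive cluster. The repulsion is tuned so that on *every* set of small diameter, the contributions of the two clusters cancel exactly.

A minibatch breaks into small components, and the learner does not know which cluster contains each of them, so the cancellation applies to each component. What remains are correlations between components that are close in the graph but not visibly connected. We show that their total effect at degree $J$ is $O(J/R)$.

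Theorem 4.1 concerns detection. Clustering is at least as hard.

**Proposition 4.2.** *In the setting of Theorem 4.1, suppose that an algorithm attains $\mathrm{ACC}\ge\frac12+\sqrt\rho$ with probability $p$ from a planted minibatch of size $n/(2R)$. Then there is a test on minibatches of size $n/R$ that accepts planted data with probability at least $p-o(1)$, and null data with probability $o(1)$. The test runs the algorithm once and evaluates its output on the minibatch.*

Next we consider training that may revisit the data many times, but only through a local loss.

**Theorem 4.3.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\rho\in(0,\frac12]$ and $t\ge2$, and put*
$$\kappa=\frac{\log d}{t\log(1/\rho)},\qquad q=d^{\,c\kappa/\log^2\kappa}.$$
*Suppose that $\kappa\ge\kappa_0$. For every algorithm that makes at most $q$ $t$-point queries of tolerance $1/q$, there are a $(\rho,1/d)$-ideal dataset in $\mathbb R^d$ and valid answers for which its output has $\mathrm{ACC}\le0.51$ with probability at least $0.9$.*

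The following upper bounds hold for all ideal datasets.

**Theorem 4.4.** *There are absolute constants $C,c>0$ such that for every $(\rho,\gamma)$-ideal dataset with $\rho\le\frac12$, and every $\varepsilon\in(0,\frac1{10}]$:*

1. *Let $C\sqrt{nd\log n/\varepsilon}\le m\le n$. With probability at least $1-1/n$ over a minibatch of size $m$, some halfspace through the origin cuts no edge of the minibatch and has at least a third of its points on each side, and every such halfspace has $\mathrm{ACC}\ge1-\varepsilon$.*
2. *Let $\rho^{t-1}\le c(\varepsilon\gamma)^2$. Then $\mathrm{ACC}\ge1-\varepsilon$ can be attained in time $\mathrm{poly}(d,1/(\varepsilon\gamma))$, using $t$-point queries of tolerance $c(\varepsilon\gamma)^2/d$ whose forests are paths.*

Together, these results separate three ways of learning the same neuron.

**Corollary 4.5.** *Fix $\delta,\rho,\varepsilon$, and consider $(\rho,1/d)$-ideal datasets with $d=\lfloor n^\delta\rfloor$.*

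1. *With unlimited computation, $n^{1/2+\delta}$ uniformly sampled points suffice.*
2. *Statistics of polylogarithmic degree need $n/\mathrm{polylog}(n)$ uniformly sampled points, even for detection.*
3. *In polynomial time, $n^{O(\delta)}$ points suffice if they are sampled along random walks of length $O(\log d/\log(1/\rho))$.*

*Proof.*

1. This is part 1 of Theorem 4.4.
2. Apply Theorem 4.1 with $R$ a large power of $\log n$. A smaller minibatch is obtained by subsampling, and averaging a statistic over the subsample increases neither its degree nor its variance.
3. By Hoeffding's inequality, each query in part 2 of Theorem 4.4 can be answered from $\mathrm{poly}(d)$ fresh walks. ∎

## 5 Conclusions

We have shown that a small network, perfectly separated clusters and a large eigengap do not suffice for efficient spectral clustering from uniform minibatches. The sample size needed is about $\sqrt n$ statistically, and nearly $n$ at low degree. Random walks remove the obstacle, and Theorems 4.3 and 4.4 determine the order of their required length.

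Our lower bounds hold in the low-degree and statistical query models, and we do not prove hardness for all polynomial-time algorithms. The hard datasets are artificial and high-dimensional, so they do not contradict the empirical success of SpectralNet. They show that a guarantee for it in these models must use more than the eigengap and the size of the network.

## A Section 4 proofs

### A.1 Preliminaries

Both lower bounds use the same construction, which we describe in four lemmas.

**The graph.** Morgenstern (1994) proves that if $r\ge2$ is a power of two and $j\ge2$ is even, there is an $(r+1)$-regular Cayley graph on $r^{3j}-r^j$ vertices whose adjacency eigenvalues, apart from the top one, have absolute value at most $2\sqrt r$. We take $r\in[4/\rho^2,8/\rho^2)$ and $\Delta=r+1$, and let $G_0=(V_0,E_0)$ be such a graph.

Let $G$ be two disjoint copies of $G_0$, on $V=V_0\times\{+,-\}$, and let $u$ be the sign of the copy. Then $G$ satisfies the first condition of Definition 3.1. The *projection* of a vertex of $G$ is its coordinate in $V_0$.

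**Parameters.** The construction depends on integers $t,N\ge2$ and an odd integer $k$. Put $K=\Delta^t$. For every $j\geq 1$, at most $K^j$ vertices of $G_0$ are at distance less than $jt$ from a given vertex. Let $b$ be the least even integer with
$$b\ge\sqrt{44\,k\log K}.$$
In both applications we will have $b<k$.

**Hidden strings.** Let $\Omega=(\{\pm1\}^k)^3$ with the uniform measure. For $a\in\Omega$, let $S_j$ and $\chi_j$ be the sum and the product of its $j$th block. Define the *tail* $T=\{\max(|S_1|,|S_2|)\ge b\}$. By Hoeffding's inequality, its measure $\beta$ satisfies
$$0<\beta\le4e^{-b^2/2k}\le K^{-20}.$$
Define the label $\ell$ and an auxiliary function $\phi$ by
$$\ell=\begin{cases}\chi_1\chi_2\operatorname{sgn}S_3&\text{off }T,\\ 1&\text{on }T,\end{cases}\qquad
\phi=\chi_1\chi_2\operatorname{sgn}(S_3)\,\frac{2\cdot\mathbf 1_{|S_1|<b}+2\cdot\mathbf 1_{|S_2|<b}-1}{3}.$$
The majority factor is included to obstruct Gaussian elimination, as in Applebaum & Lovett (2016). We prove nothing about that attack.

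**Lemma A.1.** *Let $\Gamma=(4ek/b)^b$.*

1. *Every character in the Fourier expansion of $\phi$ contains an entire block.*
2. *$\phi=\ell$ off $T$, $|\phi|=\frac13$ on $T$, and $\mathbb E[\phi\mathbf 1_T]=0$.*
3. *There is a polynomial $g$ of degree at most $2b$ with $1\le\ell g\le5k\Gamma^4$ on $\Omega$.*

*Proof.* Each of the three terms of $\phi$ is $\chi_1$ or $\chi_2$ times a function of the other blocks. This gives part 1. In part 2, the values follow from the definition, and the expectation vanishes because negating the third block negates $\phi$ and preserves $T$.

For part 3, let $\pi_0(s)$ be the product of $s-j$ over even $j\in(-b,b)$, and $\pi_1(s)$ the product over odd $j\in(-b,b)$. Let $s$ be odd with $|s|\le k$. A nonzero value of either polynomial is a product of $r\in\{b-1,b\}$ distinct nonzero integers, so its absolute value lies between $r!/2^r\ge(r/2e)^r$ and $(2k)^r$. We rescale the two polynomials so that their nonzero absolute values lie in $[1,\Gamma]$.

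The polynomial $\pi_1$ vanishes exactly when $|s|<b$. The polynomial $\pi_0$ never vanishes, and it changes sign between consecutive odd numbers in $(-b,b)$, as the parity does. Put
$$g=\pi_0(S_1)\pi_0(S_2)S_3+2k\Gamma^2\big(\pi_1(S_1)^2+\pi_1(S_2)^2\big).$$
Off $T$, the second term vanishes, and the first has sign $\ell$ and absolute value at least 1. On $T$, we have $g\ge2k\Gamma^2-k\Gamma^2\ge1$. Finally, $|g|\le k\Gamma^2+4k\Gamma^4$. ∎

Let $\alpha=\beta/2$, and define
$$\nu_1=\frac{(1-\phi)\mathbf 1_T}{\beta},\qquad\nu_0=\frac{1+\phi-\alpha\nu_1}{1-\alpha},\qquad\nu_-=\frac{1-\phi-\beta\nu_1}{1-\beta}.$$
These are probability densities on $\Omega$. For $\nu_0$, note that $\alpha\nu_1\le\frac23\le1+\phi$ on $T$. The densities $\nu_0,\nu_1$ are supported on $\{\ell=1\}$, and $\nu_-$ on $\{\ell=-1\}$. For each *type* $\sigma\in\{1,0,-\}$,
$$\nu_\sigma=1+\omega_\sigma\phi+\theta_\sigma(\nu_1-1),\qquad\theta_1=1,\quad\theta_0=\frac{-\alpha}{1-\alpha},\quad\theta_-=\frac{-\beta}{1-\beta},\tag{1}$$
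where $|\omega_\sigma|\le2$. The functions $\phi$ and $\nu_1-1$ have mean zero, with $\|\phi\|_2^2\le1$ and $\|\nu_1-1\|_2^2\le2/\beta$.

The next lemma assigns types to the positive cluster. We call a nonempty set $L\subseteq V_0$ *local* if all distances between its vertices are less than $t$. In particular, $|L|\le K$.

**Lemma A.2.** *There is a random $\tau\in\{0,1\}^{V_0}$ such that:*

1. *$\mathbb E\prod_{v\in L}\theta_{\tau_v}=-\theta_-^{|L|}$ for every local set $L$.*
2. *$\Pr(\tau=1\text{ on }W)\le(4\beta K)^{|W|}$ for every $W\subseteq V_0$.*
3. *There are independent variables attached to the vertices such that each $\tau_v$ is a function of those at distance less than $3t$ from $v$.*

*Proof.* Put $\alpha_*=-\alpha/(1-\beta)$ and $M_j=2\alpha^j-\alpha_*^j$. Then $M_0=1$. Since $(1-\beta)^{-K}\le\frac32$, we have $\alpha^j/2\le M_j\le4\alpha^j$ for $j\le K$. We will arrange that
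$$\Pr(\tau=1\text{ on }L)=M_{|L|}\quad\text{for all local }L.\tag{2}$$

For local $L$, define
$$\lambda_L=\sum_{L'\supseteq L,\ L'\text{ local}}(-1)^{|L'\setminus L|}M_{|L'|}.$$
These weights are positive, because $\lambda_L\ge\alpha^{|L|}\big(\frac12-4((1+\alpha)^K-1)\big)$. Nonempty subsets of local sets are local, so Möbius inversion gives $\sum_{L'\supseteq L}\lambda_{L'}=M_{|L|}$.

Propose each local set $L$ independently with probability $2\lambda_L$. Say that two distinct local sets *conflict* if their distance is less than $t$. A set that conflicts with $L$ contains one of at most $K^2$ vertices. Hence the probability $p_L$ that no such set is proposed is at least $1-2K^2M_1\ge\frac12$. If $L$ is proposed and no conflicting set is, keep $L$ with probability $1/(2p_L)$. Then $L$ is kept with probability exactly $\lambda_L$.

Let $\tau$ be the indicator of the union of the kept sets. A local set meets at most one kept set, so (2) follows. Since $\theta_{\tau_v}=(\tau_v-\alpha)/(1-\alpha)$, expanding the product and using (2) gives
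$$\mathbb E\prod_{v\in L}\theta_{\tau_v}=\frac{2(\alpha-\alpha)^{|L|}-(\alpha_*-\alpha)^{|L|}}{(1-\alpha)^{|L|}}=-\theta_-^{|L|}.$$

For part 2, suppose that $\tau=1$ on $W$. Then $W$ is partitioned into local sets $W_j$ that are contained in distinct proposed sets. For a given partition, this has probability at most $\prod_j2M_{|W_j|}\le(4\beta)^{|W|}$. There are at most $K^{|W|}$ such partitions, since each is determined by mapping every vertex to the first vertex of its part.

For part 3, attach the coins of each local set to its first vertex. ∎

**The datasets.** Give $(v,+)$ the type $\tau_v$, and $(v,-)$ the type $-$. Write $\sigma(v)$ for the type of $v\in V$. Given the types, draw independent strings $a_v\sim\nu_{\sigma(v)}$. Thus $\ell(a_v)=u_v$ for every $v$.

Draw a uniform *key* $z\in\{\pm1\}^{3k\times N}$. For $i\in[N]^{3k}$, let $z[i]=(z_{j,i_j})_{j\le3k}$. The *code* of $v$ is $(i_v,s_v)$, where the $i_v$ are independent and uniform, and $s_v=a_v\odot z[i_v]$ is the entrywise product.

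Let $\Phi(i,s)$ be the coefficient vector of the multilinear polynomial $z\mapsto g(s\odot z[i])$. Its dimension is
$$d_0=\sum_{j\le2b}\binom{3kN}{j}\le\Big(\frac{3ekN}{2b}\Big)^{2b},$$
and Parseval's identity gives $\|\Phi\|\le5k\Gamma^4$.

Finally, let $d_1=\lceil1000\Delta^4\log n\rceil$. Draw independent uniform vectors $\xi_e\in\{\pm d_1^{-1/2}\}^{d_1}$ for the edges of $G$, and set
$$y_v=\frac1{\sqrt\Delta}\sum_{e\ni v}\xi_e,\qquad x_v=\frac12\Big(y_v,\ \frac{\Phi(i_v,s_v)}{5k\Gamma^4\sqrt{10\Delta}}\Big).$$
This is the *planted* dataset. The *null* dataset is defined in the same way, with independent uniform codes. We pad with zeros to reach dimension $d$.

**Lemma A.3.** *In both models, with probability at least $1-1/n$, the points lie in the unit ball and their $\Delta$-nearest-neighbor graph is $G$. The planted dataset is then $(\rho,\gamma)$-ideal, where*
$$\log d_0+\log(1/\gamma)=O\big(b\log(ekN/b)+\log\Delta\big).\tag{3}$$

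*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ we have $|\xi_e^T\xi_{e'}|\le1/(10\Delta^2)$ for all $e\ne e'$. Then $y_v^Ty_{v'}$ is within $1/(10\Delta)$ of $1$, $1/\Delta$ or $0$, according as $v,v'$ are equal, adjacent or neither. It follows that $\|x_v\|\le1$. Moreover, $4\|x_v-x_{v'}\|^2$ lies in $[2-2.4/\Delta,\,2-1.2/\Delta]$ for adjacent vertices, and is at least $2-0.4/\Delta$ for all other distinct pairs. The neighbor graph is therefore $G$.

Let $w$ vanish on the $y$-coordinates, and let its coordinates against $\Phi$ be the corresponding monomials of the key, divided by $\sqrt{d_0}$. Then $\|w\|=1$, and
$$u_v\,w^Tx_v=\frac{\ell(a_v)g(a_v)}{10k\Gamma^4\sqrt{10\Delta d_0}}\ge\frac1{10k\Gamma^4\sqrt{10\Delta d_0}}=:\gamma.$$
The bound (3) follows from the bound on $d_0$ and the definition of $\Gamma$. ∎

**Lemma A.4.** *The joint density of the strings on any fixed set of vertices of $G$ is*
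$$\sum_{U,W}c(U,W)\prod_{v\in U}\phi(a_v)\prod_{v\in W}(\nu_1(a_v)-1),\tag{4}$$
*where the sum is over disjoint subsets $U,W$, and $c(U,W)=\mathbb E\big[\prod_{v\in U}\omega_{\sigma(v)}\prod_{v\in W}\theta_{\sigma(v)}\big]$. Moreover:*

1. *$|c(U,W)|\le2^{|U|}(6\beta K)^{|W|}$.*
2. *$c$ is multiplicative over sets whose projections are at distance at least $6t$.*
3. *$c(\emptyset,L\times\{+\})+c(\emptyset,L\times\{-\})=0$ for every local $L$.*

*Proof.* Multiply out (1) and average over $\tau$. For part 1, use $|\theta_\sigma|\le2\beta+\mathbf 1_{\sigma=1}$ and part 2 of Lemma A.2. Parts 2 and 3 follow from parts 3 and 1 of that lemma, respectively. ∎

Below, $I$ denotes a set of coordinates of the strings $(a_v)$, and $a^I$ the corresponding character. If the strings have density $Q=\sum_I\hat Q(I)a^I$, then given the key, the codes have density
$$\sum_I\hat Q(I)\,s^I\,z[i]^I\tag{5}$$
with respect to uniform codes. For fixed $i$, the factor $z[i]^I$ is a monomial in $z$, which we reduce using $z_{j,l}^2=1$.

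### A.2 Proof of Theorem 4.1

**Step 1: parameters.** Let $A$ be a large integer, depending only on $\delta$ and $\rho$. Put
$$t=\Big\lceil\frac{4\log n}{\log R}\Big\rceil,\qquad k=2At+1,\qquad N=\lceil n^{8/k}\rceil,\qquad J=R^{1/(4A)},\qquad m=\frac nR.$$
The constant in the theorem is $c=1/(4A)$. Since $k\le15A\log n/\log R$, we have $k=o(\log n)$ and $J\le\sqrt N$. Therefore
$$\zeta:=(J/N)^{k/2}\le N^{-k/4}\le n^{-2}.$$

We also have $b/k=O(\sqrt{\log\Delta/A})$ and $b\log(ekN/b)\le O(k)+8(b/k)\log n$. For large $A$ and $n$, (3) thus gives $d_0+d_1\le d$ and $\gamma\ge1/d$. Part 1 follows from Lemma A.3.

For part 2, color $G_0$ properly with $\Delta+1$ colors. In the null model, the points of one color in one copy are independent, and all points have the same law. Applying the VC inequality to each of these classes shows that $\sup_H|\langle H,u\rangle|$, over halfspaces $H$, has expectation $O(\sqrt{\Delta d/n})=o(1)$.

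**Step 2: conditioning.** Let $B\subseteq V$ be the sampled set and $\bar B$ its projection. Let $\mathcal E$ be the event that $|B|\le2m$ and every component of $G_0[\bar B]$ has at most $t$ vertices. The graph $G_0$ has at most $n(e\Delta)^t$ connected sets of size $t+1$, and each lies in $\bar B$ with probability at most $(2/R)^{t+1}$. For large $n$, the product of these numbers is at most $nR^{-t/2}\le1/n$. Together with a Chernoff bound, this gives $\Pr(\mathcal E)=1-o(1)$.

Condition on $\mathcal E$ and on the observed graph $F$, whose vertices are the positions in the minibatch. The map $\iota$ from positions to $V$ is then uniform among the *admissible* maps, namely the induced embeddings of $F$ in $G$ whose image satisfies $\mathcal E$.

Given $\iota$, the vectors $y_v$ in the minibatch are independent of the codes. Their law depends only on $F$, since each is a normalized sum of $\Delta$ edge vectors, shared exactly along the edges of $F$. This law is the same in both models. We may therefore condition on these vectors too, without changing the law of $\iota$ or of the codes.

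In the planted model, the strings of the minibatch now have a density $Q$ of the form (4), with coefficients
$$\bar c(U,W)=\mathbb E_\iota\,c(\iota U,\iota W).$$

**Step 3: reduction to the coefficients.** A statistic of degree at most $J$ is a combination of characters $s^I$ in which $I$ involves at most $J$ points, with coefficients that depend on $i$. The likelihood ratio of the codes is the average of (5) over $z$. By the Cauchy–Schwarz inequality, the two conditional means of $f$ differ by at most $\sqrt D$ times its conditional $L^2$ norm under the null, where
$$D=\sum_I\hat Q(I)^2\,\Pr_i\big(z[i]^I\equiv1\big).$$
The sum is over nonempty $I$ that involve at most $J$ points. It suffices to show that $D=o(1)$, uniformly in $F$. Part 3 then follows by applying this bound to $f-\mathbb E_{\rm null}f$ and averaging over the conditioning.

Suppose that $I$ uses a given row of the key $r\le J$ times. For the monomial to be trivial, these $r$ independent indices must split into pairs of equal indices. This is impossible for odd $r$, and for even $r$ it has probability at most $(r-1)!!\,N^{-r/2}\le(J/N)^{r/2}$. Hence
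$$\Pr_i(z[i]^I\equiv1)\le(J/N)^{|I|/2}.$$

The norm defined by $\|h\|_*^2=\sum_I\hat h(I)^2(J/N)^{|I|/2}$ is multiplicative over functions of different strings. Lemma A.1 gives $\|\phi\|_*^2\le\zeta$, and we have $\|\nu_1-1\|_*^2\le2/\beta$. The characters in the term $(U,W)$ of (4) involve exactly the points of $U\cup W$. Applying Cauchy–Schwarz to the $2^{|U\cup W|}$ terms with a given union, we obtain
$$D\le\sum_{1\le|U\cup W|\le J}\bar c(U,W)^2\,(2\zeta)^{|U|}\,(4/\beta)^{|W|}.\tag{6}$$

**Step 4: cancellation.** Fix $(U,W)$. Call a component of $F$ *active* if it meets $U\cup W$, and *bare* if it meets $W$ but not $U$. Given $\iota$, call a bare component *isolated* if its projection is at distance at least $6t$ from the projections of all other active components. We claim that the maps $\iota$ with an isolated bare component contribute zero to $\bar c(U,W)$.

Let $C$ be the first isolated bare component, and let $\tilde C$ be the component of $G_0[\bar B]$ that contains its projection. Since $|\tilde C|\le t$, no other active component projects into $\tilde C$. Move every sampled vertex above $\tilde C$ to the opposite copy. This operation preserves admissibility and all projections, so it is an involution on the maps under consideration.

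By part 2 of Lemma A.4, $c(\iota U,\iota W)$ is the product of a factor from $C$ and a factor from the other active components. The involution does not change the second factor. The projection of $W\cap C$ is local, so by part 3 of the lemma the involution negates the first factor. This proves the claim.

**Step 5: nearby components are rare.** Choose a root in each component of $F$. We first show that, given the positions of all other components, the root of a component $C$ projects to any given vertex with probability at most $4/n$.

Consider a uniform induced embedding of $C$ alone. Since $G_0$ is vertex-transitive, each vertex of $C$ projects to a uniform vertex of $G_0$. The projection of $C$ is therefore at distance at least 2 from the projections of all other components, except with probability
$$\frac{t\cdot2m(\Delta+1)}{n/2}=\frac{4t(\Delta+1)}R\le\frac12.$$
Here we used $R\ge\log n$, which gives $t/R=o(1)$. Every such placement is admissible. Conditioning on admissibility thus at most doubles probabilities, which gives the bound $4/n$.

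Now suppose that there are $j$ bare components and none is isolated. Join two active components if their projected roots are at distance less than $8t$. Every bare component then has a neighbor. By two-coloring a spanning forest, we find a set $\mathcal D$ of $\lceil j/2\rceil$ bare components, each of which has a neighbor outside $\mathcal D$.

There are at most $2^j$ choices of $\mathcal D$. Fix one, and condition on the positions of all components outside it. Each root in $\mathcal D$ must then project into a fixed set of at most $JK^8$ vertices. Exposing these components one at a time, and noting that $4JK^8\le n$ for large $n$, we get
$$\Pr(\text{no bare component is isolated})\le2^j\Big(\frac{4JK^8}n\Big)^{j/2}.$$
With Step 4 and part 1 of Lemma A.4, this yields
$$\bar c(U,W)^2\le4^{|U|}(6\beta K)^{2|W|}\Big(\frac{16JK^8}n\Big)^{j}.\tag{7}$$

**Step 6: summation.** Substitute (7) into (6) and drop the restriction on $|U\cup W|$. This gives
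$$1+D\le\sum_{U,W}(8\zeta)^{|U|}(144\beta K^2)^{|W|}\Big(\frac{16JK^8}n\Big)^{j(U,W)}.$$
The sum factors over the components of $F$. There are at most $2m$ of them, each with at most $t$ vertices. In one component, the inactive choice contributes 1. The bare choices contribute at most
$$\frac{16JK^8}n\big((1+144\beta K^2)^t-1\big)\le\frac{4608\,t\beta K^{10}J}{n}\le\frac Jn,$$
since $\beta\le K^{-20}$. The remaining choices contribute at most
$$8\zeta t\,(1+8\zeta+144\beta K^2)^{t-1}\le16t\zeta.$$
Consequently,
$$1+D\le\exp\big(2J/R+32tm\zeta\big)=1+o(1).\qquad∎$$

### A.3 Proof of Proposition 4.2

Toss a fair coin for each point of the minibatch. The points with heads form a minibatch of size $n/(2R)$. Run the algorithm on them to obtain $H$. Call an edge a *test edge* if it is a whole component of the original minibatch and both of its endpoints have tails. The number of test edges tends to infinity in probability, because $n/R^2\to\infty$.

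Compute the mean of $H(x)H(x')$ over the test edges, and subtract the square of the mean of $H$ over their endpoints. Accept if the result exceeds $2\rho$.

In the null model, condition on the sampled vertices and the coins. The pairs of points on the test edges are then i.i.d. and independent of $H$. The two endpoints of an edge $e$ share only $\xi_e$, so the covariance of $H(x)$ and $H(x')$ equals $\operatorname{Var}\mathbb E[H(x)\mid\xi_e]$. The point $x$ depends symmetrically on $\Delta$ independent edge vectors, so this variance is at most $1/\Delta\le\rho$. The test therefore accepts with probability $o(1)$.

In the planted model, condition on the dataset, on the points with heads, and on $H$. With probability $1-o(1)$, all but an $o(1)$ fraction of the edges of $G$ are at distance at least 2 from these points. Each such edge becomes a test edge with probability $(1+o(1))/(2R)^2$, and each of these events is independent of all but a bounded number of the others. By Chebyshev's inequality, with probability $1-o(1)$ the statistic is within $o(1)$ of
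$$\langle H,PH\rangle-\langle H,1\rangle^2\ge\langle H,u\rangle^2-\rho.$$
If $\mathrm{ACC}(H)\ge\frac12+\sqrt\rho$, this is at least $3\rho$. ∎

### A.4 Proof of Theorem 4.3

**Step 1: parameters.** Take $N=2$, and let $k$ be the least odd integer above $c_1\kappa\log d/\log^2\kappa$, where $c_1$ is a small absolute constant. We choose $\kappa_0$ after $c_1$, and $o(\cdot)$ refers to $\kappa\to\infty$. Since $\log K=\Theta(\log d/\kappa)$, we have
$$\log K=o(k),\qquad b=\Theta\Big(\frac{\sqrt{c_1}\log d}{\log\kappa}\Big),\qquad\frac kb=\Theta\Big(\frac{\sqrt{c_1}\,\kappa}{\log\kappa}\Big).$$
Choose $G_0$ so that $2^k\le n\le2^{k+1}\Delta^6$. By (3), $d_0\le d/2$ and $\gamma\ge1/d$. Since $\kappa\le\log d$, we also have $d_1=O(\Delta^4k)\le d/2$. It suffices to prove the theorem with $q=2^{k/8}$.

**Step 2: one query.** Fix a query. Its *null value* is its expected value over a null dataset. We show that its value on a planted dataset is within $1/q$ of the null value, except with probability $o(1/q)$.

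First fix the key and average over the rest of the dataset. Condition on the projected image of the forest. Each tree projects onto a local set, and the trees lie in independent uniform copies. Except with probability $t^2K^8/n=o(1/q)$, the projections of different trees are at distance at least $6t$.

In that case, the law of the vectors $y_v$ on the image does not depend on the copies, and we condition on them. Let $Q$ be the density of the strings on the image, averaged over the copies. By parts 2 and 3 of Lemma A.4, all terms of (4) with $U=\emptyset\ne W$ vanish. Hence every nonconstant character of $Q$ contains an entire block of some string. By part 1 of the same lemma,
$$\|Q\|_2\le\big(3+6\beta K\sqrt{2/\beta}\big)^t\le4^t.$$

Write the query as a function of the codes, $\psi=\sum_I\hat\psi_i(I)s^I$. By (5), the difference between its planted and null means is
$$\mathrm{bias}(z)=\sum_{I\ne\emptyset}\hat Q(I)\,\mathbb E_i\big[\hat\psi_i(I)\,z[i]^I\big].$$
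Suppose that $I$ contains a block. Once all other indices are fixed, the $k$ indices of that block are determined by the monomial $z[i]^I$. Each monomial therefore occurs with probability at most $2^{-k}$. Orthogonality of monomials and the Cauchy–Schwarz inequality give
$$\mathbb E_z\Big(\mathbb E_i\big[\hat\psi_i(I)z[i]^I\big]\Big)^2\le2^{-k}\,\mathbb E_i\hat\psi_i(I)^2.$$
The triangle inequality, Cauchy–Schwarz and Parseval's identity then yield
$$\|\mathrm{bias}\|_{L^2(z)}\le2^{-k/2}\|Q\|_2\|\psi\|_2\le2^{-k/2}4^t.\tag{8}$$
This bound is preserved when we average over the separated projections and the vectors $y_v$. By Chebyshev's inequality, the planted mean given $z$ is within $1/(2q)$ of the null value, except with probability $O(q^216^t2^{-k})=o(1/q)$.

Given $z$, the dataset is a function of $n/2$ independent groups of variables, one for each vertex of $G_0$. Each group affects at most $2K^3$ points. Every node of the forest is mapped to a uniform vertex, so changing one group changes the value of the query by at most $4tK^3/n$. By McDiarmid's inequality, the value differs from its mean by more than $1/(2q)$ with probability at most
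$$2\exp\big(-n/(16q^2t^2K^6)\big)=o(1/q).$$

**Step 3: one output.** Fix an assignment $H$. By (1) and Lemma A.2, half the difference between the densities of a single string in the two clusters is
$$-\theta_-(\nu_1-1)+\omega\phi,\qquad|\omega|\le2.$$
The first term has $L^1$ norm at most $4\beta<0.01$. As in (8), the contribution of the second term to $\mathbb E[\langle H,u\rangle\mid z]$ has $L^2(z)$ norm at most $2\cdot2^{-k/2}$. McDiarmid's inequality applies to $\langle H,u\rangle$ as before. Hence $|\langle H,u\rangle|\le0.02$ with probability $1-o(1)$.

**Step 4: the algorithm.** Answer each query by its null value whenever that answer is valid, and by its true value otherwise. Fix the coins of the algorithm. Its run on null values determines at most $q$ queries and one output, all independent of the dataset. By Steps 2 and 3 and Lemma A.3, with probability $1-o(1)$ the planted dataset is ideal, all these answers are valid, and the output has $\mathrm{ACC}\le0.51$. Averaging over the coins gives a fixed ideal dataset on which this happens with probability at least $0.9$. ∎

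### A.5 Proof of Theorem 4.4

**Part 1.** By Sauer's lemma, halfspaces through the origin define at most $(n+1)^d$ subsets of $V$. Fix one, and let $r$ be its Hamming distance from the nearest of the four sets $\emptyset$, $V$, $\{u=1\}$ and $\{u=-1\}$.

The spectral gap inside each cluster shows that the subset cuts at least $(1-\rho)\Delta r/2\ge\Delta r/4$ edges. These contain a matching of size at least $r/8$. If $r>\varepsilon n$, the minibatch contains no edge of this matching with probability at most $\exp(-\varepsilon m^2/(8n))$.

If the subset is within $\varepsilon n$ of $\emptyset$ or $V$, then by a Chernoff bound it has a third of the minibatch on each side with probability $e^{-\Omega(m)}$. The true separator cuts no edge, and it fails the balance condition with probability $e^{-\Omega(m)}$. Since $m\ge\varepsilon m^2/n\ge C^2d\log n$, a union bound completes the proof.

**Part 2.** We first estimate $\mu=\mathbb E_v[u_vx_v]$ up to sign. We then minimize a convex loss that depends on the labels only through $\mu$, a device known from weakly supervised learning (Patrini et al., 2016).

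Let $v_1,\dots,v_t$ be a random walk from a uniform vertex. By Definition 3.1, the matrix
$$\mathbb E[x_{v_1}x_{v_t}^T]-\mathbb E[x_v]\,\mathbb E[x_v]^T$$
is within $\rho^{t-1}$ of $\mu\mu^T$ in operator norm. Using $O(d^2)$ queries of tolerance $\eta=c(\varepsilon\gamma)^2/d$, we obtain a symmetric matrix within $\eta'=\rho^{t-1}+3d\eta$ of $\mu\mu^T$.

Let $\hat\mu$ be its top unit eigenvector, multiplied by the square root of the positive part of the top eigenvalue. By Weyl's inequality, $\|\hat\mu\hat\mu^T-\mu\mu^T\|\le2\eta'$. This norm is at least $\frac12\|\hat\mu-\mu\|\,\|\hat\mu+\mu\|$. After replacing $(u,w)$ by $(-u,-w)$ if necessary, we thus have $\|\hat\mu-\mu\|\le2\sqrt{\eta'}$.

Let $\Psi(s)=|s|$ for $|s|\ge\gamma$, and $\Psi(s)=(s^2+\gamma^2)/(2\gamma)$ otherwise. Consider the convex, 2-Lipschitz function
$$\mathcal L(w')=\mathbb E_v\big[\Psi(w'^Tx_v)-u_v\,w'^Tx_v\big].$$
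The integrand is nonnegative, vanishes at $w'=w$, and is at least $\gamma/2$ whenever $u_vw'^Tx_v\le0$. The gradient is $\mathbb E_v[\Psi'(w'^Tx_v)x_v]-\mu$. Using $\hat\mu$ and $d$ one-point queries, we can compute it with error at most
$$\sqrt d\,\eta+2\sqrt{\eta'}\le\varepsilon\gamma/8,$$
provided that $c$ is small enough.

Run projected gradient descent on the unit ball for $M$ steps with these gradients. The standard regret bound shows that the average iterate $\bar w$ satisfies $\mathcal L(\bar w)\le O(M^{-1/2})+\varepsilon\gamma/4$. For a suitable $M=O((\varepsilon\gamma)^{-2})$, this is at most $\varepsilon\gamma/2$. Hence $\bar w$ misclassifies at most an $\varepsilon$ fraction of the points. ∎
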